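# A SHORT PROOF OF THE COUPLED CONVERGENCE THEOREM FOR RANDOM CONSTRAINT PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Bertsekas showed that stochastic subgradient and proximal methods that project onto one sampled constraint at a time converge almost surely, provided that they make average progress toward optimality and toward feasibility. We give a short proof of this theorem in its full generality, which allows unbounded iterates, subgradients of linear growth, vanishing relaxation parameters, and different cycle lengths for the two kinds of progress. All errors are dominated by a single sequence, and a scalar Gronwall inequality shows that its expectations are summable. For bounded iterates, the same estimates give the optimality rate $\mathcal O(1/\sqrt k)$ and sharpen the feasibility rate from $\mathcal O(\log k/k)$ to $\mathcal O(1/k)$. Two further propositions cover all eight combinations of sampling schemes in the original paper.

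**Key words.** random projection, stochastic subgradient, proximal method, exact penalty, almost sure convergence

**AMS subject classification.** 90C25

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in X} f(x),\qquad X=\bigcap_{i=1}^m X_i, \tag{1}$$

in which $f:\Re^n\to\Re$ is convex and the sets $X_i$ are closed and convex. Wang and Bertsekas [WB16, (5)–(6)] analyze the iteration

$$x_{k+1}=T_k(x_k-\alpha_kg_k),\qquad T_k=I-\beta_k(I-\Pi_{w_k}),\qquad g_k=g(\bar x_k,v_k). \tag{2}$$

Here $g(\cdot,v_k)$ is a sampled subgradient, $\Pi_{w_k}$ projects onto a sampled set $X_{w_k}$, and $\bar x_k$ is either $x_k$ (a subgradient step) or $x_{k+1}$ (a proximal step). The choice may depend on $k$ and on the samples.

Their main result is the coupled convergence theorem [WB16, Theorem 1]. It derives almost sure convergence from an $N$-step inequality for the distance to a solution and an $M$-step inequality for the distance to $X$. The difficulty is that each distance appears as an error in the inequality for the other. The original proof rests on seven lemmas, among them a convergence lemma for two coupled supermartingales. It synchronizes the inequalities over blocks of $MN$ steps and controls the interior of the blocks by the Borel–Cantelli lemma.

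Our proof takes expectations and sums each inequality *before* combining them. Each sum telescopes whatever its lag, so no synchronization is needed. What remains of the coupling is the scalar inequality

$$S_K\le C\Big(1+\sum_{k<K}\gamma_kS_k\Big),\qquad \sum_k\gamma_k<\infty,$$

for the expected accumulated error $S_K$. Hence the total error is finite, and the proof ends as it does for the ordinary subgradient method. It needs two short lemmas and Doob's convergence theorem.

We also prove the other two theorems of [WB16], on rates and on specific sampling schemes. The four constraint schemes are handled together, because each has a fixed chance of soon selecting the set farthest from the current iterate.

**Related works.** Random constraint updates for (1) were studied by Nedić [Ned11] and extended to variational inequalities in [WB15] and [IJT19]. The closest shorter analysis is that of Wang, Chen, Liu, and Gu [WCLG15]. It treats subgradient steps with independent samples, bounded sets, and uniformly bounded second moments. Under those hypotheses the feasibility recursion does not involve the distance to a solution, and $M=N=1$. Feasibility rates of order $1/k$ appear in [WCLG15] and [IJT19] for their respective settings. Other variants of the method are analyzed in [Bia16], [PN18], and [CN26]. We know of no proof of the general theorem other than the original one.

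Several of our ingredients are classical. Exact penalization by the distance function appears in [Cla83], and for incremental methods in [Ber11]. Subtracting accumulated errors to form a supermartingale is the device of [RS71]. The final step, through a countable dense set of solutions, is the stochastic quasi-Fejér argument; see [CP15, Proposition 2.3]. Section 4 combines the usual linear regularity estimate [BB96], which also underlies [WB16, Lemma 8], with the familiar comparison of exact and inexact orbits of nonexpansive maps (cf. [BRZ08]). The contribution here is the reduction to one scalar inequality and the resulting shorter analysis.

**Outline.** Section 2 gives the assumptions and the two lemmas. Section 3 proves the main theorem and the rates. Sections 4 and 5 verify the hypotheses for the sampling schemes, and section 6 combines the results. Section 7 shows that certain hypotheses left implicit in [WB16] cannot be omitted, and section 8 concludes.

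**Notation.** We write $f^*$ and $X^*$ for the optimal value and solution set of (1), $\Pi$ for the projection onto $X$, and $\mathrm d(x)=\|x-\Pi x\|$. A prime denotes transposition. The $\sigma$-field $\mathcal F_k$ contains $x_0,\dots,x_k$ and everything drawn before iteration $k$, and $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$. We set

$$d_k=\mathrm d(x_k),\qquad s_k=\|x_{k+1}-x_k\|,\qquad \rho_k=1+\|x_k\|^2,\qquad b_k=\alpha_k^2\rho_k+\beta_k^2d_k^2 .$$

The relation $a\lesssim b$ means $a\le Cb$ for a deterministic constant $C$ independent of the iteration indices. Constants may change between lines and may depend on a fixed window length or a fixed $y\in X^*$. Relations between random variables hold almost surely.

## 2. Assumptions and preliminaries.

We use parts (b) and (c) of [WB16, Assumption 1] only at the origin, and we do not need its part (a).

**Assumption 1.** *The set $X^*$ is nonempty, and there is $L>0$ such that, for every $k$,*

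$$\|g(x,v_k)-g(0,v_k)\|\le L(1+\|x\|)\quad\forall x\in\Re^n,\qquad \mathbf E_k\|g(0,v_k)\|^2\le L^2 .$$

There are two stepsize regimes. The first is implied by [WB16, Assumption 2], and the second is that of [WB16, Theorem 2].

**Assumption 2.** *The stepsizes are positive and deterministic, and one of the following holds:*

(a) *Both sequences are nonincreasing, $\beta_0<2$, $\beta_k/\beta_{k+1}\to1$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2/\beta_k<\infty$.*

(b) *$\alpha_k=\Theta(1/\sqrt{k+1})$ and $\beta_k=\Theta(1)$.*

Assumptions 1 and 2 are in force throughout. In both regimes $\alpha_k\to0$, $\beta_k$ is bounded, $\alpha_{k+1}\lesssim\alpha_k$, and $\beta_{k+1}\lesssim\beta_k\lesssim\beta_{k+1}$. Fix $k_0\ge1$ such that $L(1+\beta_k)\alpha_k\le\frac12$ for all $k\ge k_0$.

The gap $f(x)-f^*$ can be negative outside $X$. The first lemma corrects its sign.

**Lemma 1.** *There is $\lambda>0$ such that the convex function $F(x)=f(x)-f^*+\lambda\,\mathrm d(x)$ is nonnegative and vanishes exactly on $X^*$.*

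*Proof.* Let $x^*\in X^*$. The optimality condition [Roc70, Theorem 27.4] provides a subgradient $q$ of $f$ at $x^*$ with $q'(z-x^*)\ge0$ for all $z\in X$. Thus

$$f(x)-f^*\ge q'(x-x^*)\ge q'(x-\Pi x)\ge-\|q\|\,\mathrm d(x).$$

With $\lambda=\|q\|+1$ we have $F\ge\mathrm d$ everywhere and $F=f-f^*$ on $X$. □

The second lemma bounds the movement over a fixed number of steps.

**Lemma 2.** *Fix an integer $J$. For $k_0\le k\le\ell\le k+J$,*

$$\mathbf E_k\big[\rho_\ell+\|g_\ell\|^2\big]\lesssim\rho_k,\qquad \mathbf E_ks_\ell^2\lesssim b_k .$$

*Proof.* The point $x_k-\alpha_kg_k$ is within $d_k+\alpha_k\|g_k\|$ of $X\subset X_{w_k}$, and $\|\bar x_k\|\le\|x_k\|+s_k$. Hence

$$s_k\le(1+\beta_k)\alpha_k\|g_k\|+\beta_kd_k,\qquad \|g_k\|\le\|g(0,v_k)\|+L(1+\|x_k\|+s_k).$$

By the choice of $k_0$, substituting the first inequality into the second gives

$$\|g_k\|\le2\|g(0,v_k)\|+2L(1+\|x_k\|+\beta_kd_k).$$

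Since $d_k^2\lesssim\rho_k$, both claims follow for $\ell=k$. Next, $\rho_{k+1}\le2\rho_k+2s_k^2$ and $d_{k+1}^2\le2d_k^2+2s_k^2$. Therefore $\mathbf E_k\rho_{k+1}\lesssim\rho_k$ and $\mathbf E_kb_{k+1}\lesssim b_k+\mathbf E_ks_k^2\lesssim b_k$. Iterated conditioning gives the claims for $\ell>k$. □

## 3. The coupled convergence theorem.

In this section the samples are arbitrary, subject to two conditions with positive integers $N$ and $M$. Put $A_k=\alpha_k+\dots+\alpha_{k+N-1}$, and let $\{\delta_k\}$ be a nonnegative, deterministic, summable sequence.

**(i) Optimality improvement.** For each $y\in X^*$ there is $C$ such that, for all multiples $k\ge k_0$ of $N$,

$$\mathbf E_k\|x_{k+N}-y\|^2\le\|x_k-y\|^2-2A_k\big(f(x_k)-f^*\big)+C(b_k+\delta_k\rho_k).$$

**(ii) Feasibility improvement.** There are $c,C>0$ such that, for all $k\ge k_0$,

$$\mathbf E_kd_{k+M}^2\le(1-c\beta_k)d_k^2+C\frac{\alpha_k^2}{\beta_k}\rho_k .$$

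Since $\rho_k$ and $1+\|x_k-y\|^2$ agree up to constant factors, the conditions of [WB16] give (i) and (ii) with $\delta_k=0$. As in that paper, the optimal solution in (i) is arbitrary; see Example 1. The extra term $\delta_k\rho_k$ weakens the hypothesis and will be used in section 5.

**Theorem 1** (coupled convergence). *Under Assumptions 1 and 2(a) and conditions (i) and (ii), the iterates (2) converge almost surely to a random element of $X^*$.*

We begin with an inequality valid in both stepsize regimes. Increase $k_0$ to a multiple of $N$ and let $\mathcal K=\{k_0,k_0+N,\dots\}$. Sums with no stated lower limit start at $k_0$. Define

$$\gamma_k=\frac{\alpha_k^2}{\beta_k}+\delta_k,\qquad e_k=\gamma_k\rho_k+\beta_kd_k^2 .$$

This sequence dominates every error. Indeed, $b_k+\delta_k\rho_k\lesssim e_k$ because $\beta_k$ is bounded, and

$$A_kd_k\lesssim2\alpha_kd_k\le\alpha_k^2/\beta_k+\beta_kd_k^2\le e_k.$$

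Substituting $f-f^*=F-\lambda\,\mathrm d$ into (i), and using $A_k\ge\alpha_k$ and $F\ge0$, we obtain

$$\mathbf E_k\|x_{k+N}-y\|^2\le\|x_k-y\|^2-2\alpha_kF(x_k)+Ce_k,\qquad k\in\mathcal K. \tag{3}$$

*Proof of Theorem 1.* The events $\{\|x_{k_0}\|\le r\}$ exhaust the sample space. Conditioning on one of them preserves (ii), (3), and the bounds of Lemma 2. We may therefore assume that $x_{k_0}$ is bounded. Then $\rho_k$ and $e_k$ are integrable for all $k\ge k_0$, by Lemma 2.

*Step 1 (the errors are summable).* Fix $y\in X^*$ and let $S_K=1+\sum_{k<K}\mathbf Ee_k$. Summing the expectations of (3) gives

$$\mathbf E\|x_K-y\|^2+2\sum_{k\in\mathcal K,\;k<K}\alpha_k\mathbf EF(x_k)\lesssim S_K,\qquad K\in\mathcal K. \tag{4}$$

Thus $\mathbf E\rho_K\lesssim S_K$ for $K\in\mathcal K$. Since $S_K$ is nondecreasing, Lemma 2 extends this to all $K\ge k_0$. Summing the expectations of (ii) gives

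$$c\sum_{k<K}\beta_k\mathbf Ed_k^2\le\sum_{k<k_0+M}\mathbf Ed_k^2+C\sum_{k<K}\gamma_k\mathbf E\rho_k .$$

By the definition of $e_k$, these two bounds imply

$$S_K\le R_K:=C\Big(1+\sum_{k<K}\gamma_kS_k\Big).$$

Now $R_{K+1}\le(1+C\gamma_K)R_K$ and $\sum_k\gamma_k<\infty$, so $S_K$ is bounded. Together with (4) and $\mathbf E_ks_k^2\lesssim e_k$, this shows that the three series

$$\sum_ke_k,\qquad\sum_{k\in\mathcal K}\alpha_kF(x_k),\qquad\sum_ks_k^2 \tag{5}$$

have finite expectations, and so are almost surely finite.

*Step 2 (the iterates converge).* Let $y\in X^*$. By (3), the sequence $\|x_k-y\|^2-C\sum_{j<k}e_j$, $k\in\mathcal K$, is a supermartingale, and by Step 1 it is bounded in $L^1$. Doob's theorem [Wil91, Theorem 11.5] states that such a supermartingale has a finite limit almost surely. Hence $\|x_k-y\|$ converges along $\mathcal K$. Outside one null set this holds for all $y$ in a countable dense subset of $X^*$, and then for all $y\in X^*$ by the triangle inequality.

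Fix an outcome for which this holds and the series (5) are finite. Monotonicity of $\alpha_k$ gives $\sum_{k\in\mathcal K}\alpha_k=\infty$, so $\liminf_{k\in\mathcal K}F(x_k)=0$. Since $F$ is continuous, the bounded sequence $\{x_k\}_{k\in\mathcal K}$ has a cluster point $\hat x$ with $F(\hat x)=0$, that is, $\hat x\in X^*$. The limit of $\|x_k-\hat x\|$ along $\mathcal K$ exists and must be $0$. Finally $s_k\to0$, so the whole sequence converges to $\hat x$. □

The rates follow from the same two inequalities, (ii) and (3).

**Theorem 2** (rates). *Under Assumptions 1 and 2(b) and conditions (i) and (ii), suppose that the iterates lie in a fixed ball. Then $\mathbf Ed_K^2\lesssim1/K$, and*

$$0\le\mathbf Ef\Big(\frac1K\sum_{k=1}^K\Pi x_k\Big)-f^*\lesssim\frac1{\sqrt K},\qquad \mathbf E\,\mathrm d^2\Big(\frac1K\sum_{k=1}^Kx_k\Big)\lesssim\frac1K. \tag{6}$$

*Proof.* Let $D_k=\mathbf Ed_k^2$. By (ii), $D_{k+M}\le(1-\theta)D_k+C/k$ for some $\theta\in(0,1)$. For large $k$ this gives

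$$(k+M)D_{k+M}\le(1-\theta/2)\,kD_k+2C,$$

so $kD_k$ is bounded. Convexity of $\mathrm d$ and Minkowski's inequality bound the second expectation in (6) by $\big(\frac1K\sum_{k=1}^K\sqrt{D_k}\big)^2\lesssim1/K$.

We now have $\mathbf Eb_k\lesssim1/k$ and $\mathbf Ee_k\lesssim1/k+\delta_k$. Fix $y\in X^*$ and let $a_k=\mathbf E\|x_k-y\|^2$, a bounded sequence. Multiplying the expectation of (3) by $\sqrt k$ yields

$$2\alpha_k\sqrt k\;\mathbf EF(x_k)\le\sqrt k\,a_k-\sqrt{k+N}\,a_{k+N}+C\big(k^{-1/2}+\sqrt k\,\delta_k\big).$$

Since $\alpha_k\sqrt k$ is bounded away from zero, summation gives $\sum_{k\in\mathcal K,\,k\le K}\mathbf EF(x_k)\lesssim\sqrt K$.

The convex function $F$ is Lipschitz on bounded sets. So for $k\in\mathcal K$ and $k\le\ell<k+N$, Lemma 2 gives

$$\mathbf Ef(\Pi x_\ell)-f^*=\mathbf EF(\Pi x_\ell)\le\mathbf EF(x_k)+C\,\mathbf E\big[d_\ell+\|x_\ell-x_k\|\big]\le\mathbf EF(x_k)+\frac C{\sqrt k}.$$

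Sum over $\ell\le K$, noting that the terms with $\ell<k_0$ are bounded, and use the convexity of $f$. The lower bound in (6) holds because the average of the projections lies in $X$. □

## 4. Sampling schemes for constraints.

To verify (ii), we use linear regularity, as in [WB16, Assumption 3], and one property of the samples.

**Assumption 3** (linear regularity). *There is $\eta>0$ such that $\mathrm d^2(x)\le\eta\max_i\operatorname{dist}^2(x,X_i)$ for all $x$.*

**Assumption 4.** *There are $M\ge1$ and $p>0$ such that, for every $k\ge1$, the following event has conditional probability at least $p$ given $\mathcal F_k$: one of $X_{w_k},\dots,X_{w_{k+M-1}}$ attains $\max_i\operatorname{dist}(x_k,X_i)$.*

The least maximizing index is $\mathcal F_k$-measurable. Hence Assumption 4 holds for each scheme in [WB16, Assumptions 4–7]:

- *Nearly independent samples,* with $\mathbf P(X_{w_k}=X_i\mid\mathcal F_k)\ge p>0$ for all $i$ and $k$. Take $M=1$.
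- *The most distant set.* Take $M=1$ and $p=1$.
- *Cyclic or reshuffled samples,* in which each successive block of $m$ samples lists all the sets. Take $M=2m$ and $p=1$.
- *An irreducible Markov chain* on $\{1,\dots,m\}$, where, as in [WB16], the Markov property is relative to the history $\mathcal F_k$. Every state can be reached from $w_{k-1}$ in between $1$ and $m$ transitions. Take $M=m$ and $p=p_0^m$, where $p_0$ is the least positive transition probability. Aperiodicity is not needed.

The residual $P=I-\Pi_{w_k}$ of a projection satisfies the standard inequality $(Px-Pz)'(x-z)\ge\|Px-Pz\|^2$. Expanding the square gives

$$\|T_kx-T_kz\|^2\le\|x-z\|^2-\beta_k(2-\beta_k)\|Px-Pz\|^2. \tag{7}$$

In particular, $T_k$ is nonexpansive when $\beta_k\le2$. It also fixes every point of $X$.

**Proposition 1.** *If Assumptions 1–4 hold and $\sup_k\beta_k<2$, then (ii) holds.*

*Proof.* Fix $k\ge k_0$, and let all sums run over $k\le\ell<k+M$. Apply the realized maps $T_\ell$ without the subgradient steps:

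$$u_k=x_k,\qquad u_{\ell+1}=T_\ell u_\ell,\qquad h_\ell=\operatorname{dist}(u_\ell,X_{w_\ell}).$$

By (7) with $z=\Pi x_k$, there is a constant $c_1>0$ such that

$$\mathrm d^2(u_{k+M})\le d_k^2-c_1\beta_k\sum h_\ell^2. \tag{8}$$

On the event in Assumption 4, some $j$ in the window satisfies

$$d_k/\sqrt\eta\le\operatorname{dist}(x_k,X_{w_j})\le\|x_k-u_j\|+h_j\le2\sum h_\ell,$$

because $\|u_{\ell+1}-u_\ell\|=\beta_\ell h_\ell$. By the Cauchy–Schwarz inequality, $\mathbf E_k\sum h_\ell^2\ge p\,d_k^2/(4\eta M)$. So (8) gives $\mathbf E_k\mathrm d^2(u_{k+M})\le(1-2c\beta_k)d_k^2$ for some $c>0$.

Nonexpansiveness gives $\|x_{k+M}-u_{k+M}\|\le G:=\sum\alpha_\ell\|g_\ell\|$. Since $\mathrm d(u_{k+M})\le d_k$ by (8),

$$d_{k+M}^2\le\mathrm d^2(u_{k+M})+2d_kG+G^2\le\mathrm d^2(u_{k+M})+c\beta_kd_k^2+\Big(1+\frac1{c\beta_k}\Big)G^2 .$$

Apply $\mathbf E_k$ and use $\mathbf E_kG^2\lesssim\alpha_k^2\rho_k$ from Lemma 2. □

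## 5. Sampling schemes for component functions.

The next assumption is the cyclic scheme of [WB16, Assumption 9]. Its case $N=1$ is the unbiased scheme of [WB16, Assumption 8].

**Assumption 5.** *For all $x$ and $k$, the vector $g(x,v_k)$ is a subgradient at $x$ of a function $f_{v_k}:\Re^n\to\Re$. There is $N\ge1$ such that, for every multiple $k$ of $N$,*

$$\sum_{\ell=k}^{k+N-1}\mathbf E_kf_{v_\ell}(x)=Nf(x)\qquad\forall x\in\Re^n. \tag{9}$$

By Assumption 1, $f_{v_\ell}$ has an integrable Lipschitz constant on each ball. Approximating $x_k$ by countably valued $\mathcal F_k$-measurable vectors therefore shows that (9) also holds at $x=x_k$.

Identity (9) weights the components equally, whereas the iteration weights them by $\alpha_\ell$. The last display in the proof of [WB16, Proposition 6] omits this discrepancy. We account for it by taking

$$\delta_k=\max_{k\le\ell<k+N}\alpha_\ell-\min_{k\le\ell<k+N}\alpha_\ell$$

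and requiring

$$\sup_k\beta_k<2,\qquad\sum_k\delta_k<\infty. \tag{10}$$

The second requirement is automatic if $N=1$. It is also automatic if $\alpha_k$ is nonincreasing, since then $\delta_k=\alpha_k-\alpha_{k+N-1}$. In particular, Assumption 2(a) implies (10).

**Proposition 2.** *If Assumptions 1, 2, and 5 and condition (10) hold, then (i) holds.*

*Proof.* Fix $y\in X^*$ and a multiple $k\ge k_0$ of $N$, and let all sums run over $k\le\ell<k+N$. Put

$$\Delta_\ell=f_{v_\ell}(x_k)-f_{v_\ell}(y),\qquad\hat g_\ell=g(x_k,v_\ell),\qquad\sigma=\sum s_\ell .$$

The subgradient inequalities at $\bar x_\ell$ and at $x_k$ give

$$g_\ell'(x_\ell-y)\ge\Delta_\ell+\hat g_\ell'(\bar x_\ell-x_k)+g_\ell'(x_\ell-\bar x_\ell)\ge\Delta_\ell-\big(\|\hat g_\ell\|+\|g_\ell\|\big)\sigma .$$

Since $T_\ell$ is nonexpansive and fixes $y$,

$$\begin{aligned}\|x_{\ell+1}-y\|^2&\le\|x_\ell-\alpha_\ell g_\ell-y\|^2\\&\le\|x_\ell-y\|^2-2\alpha_\ell\Delta_\ell+2\alpha_\ell^2\|g_\ell\|^2+\alpha_\ell^2\|\hat g_\ell\|^2+2\sigma^2 .\end{aligned}$$

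Assumption 1 gives $\mathbf E_k\|\hat g_\ell\|^2\lesssim\rho_k$. Summing and using Lemma 2, we obtain

$$\mathbf E_k\|x_{k+N}-y\|^2\le\|x_k-y\|^2-2\sum\alpha_\ell\mathbf E_k\Delta_\ell+Cb_k .$$

Finally, $|\Delta_\ell|\le(\|\hat g_\ell\|+\|g(y,v_\ell)\|)\|x_k-y\|$, so $\mathbf E_k|\Delta_\ell|\lesssim\rho_k$. Replacing each $\alpha_\ell$ by the mean $A_k/N$ therefore changes $\sum\alpha_\ell\mathbf E_k\Delta_\ell$ by at most $C\delta_k\rho_k$. By (9), the sum then becomes $A_k(f(x_k)-f^*)$. □

## 6. Convergence of the projection-proximal algorithms.

The following result covers every pairing of a scheme from section 4 with a scheme from section 5, and corresponds to [WB16, Theorem 3].

**Theorem 3.** *Let Assumptions 1, 3, 4, and 5 hold.*

(a) *Under Assumption 2(a), the iterates (2) converge almost surely to a random element of $X^*$.*

(b) *Under Assumption 2(b) and condition (10), the rates (6) hold if the iterates lie in a fixed ball.*

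*Proof.* Propositions 1 and 2 give (ii) and (i). Apply Theorem 1 for part (a) and Theorem 2 for part (b). □

The rate statement of [WB16, Theorem 3] does not list boundedness or (10), but its proof inherits both. Boundedness is a hypothesis of Theorem 2 there. The sampling propositions there assume nonincreasing stepsizes with $\beta_k<2$, which implies (10). Examples 2 and 3 show that the rate statement is false without these hypotheses.

## 7. Examples.

These examples concern only the formulation of the theorems; the proofs above do not use them. In all of them $\bar x_k=x_k$.

**Example 1** (condition (i) at a single solution is not enough). We use the classical rotation example. Let $f=0$, $X=\Re^2$, $\alpha_k=1/(k+2)$, $\beta_k=1$, and $x_0\ne0$. Let $g(x,v)$ be $x$ rotated by a right angle. Then $\|x_{k+1}\|^2=(1+\alpha_k^2)\|x_k\|^2$, so (i) holds at $y=0$, and (ii) is trivial. The iterates turn through the angles $\arctan\alpha_k$, which tend to zero and have infinite sum. Hence they do not converge.

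**Example 2** (neither part of (10) can be dropped). Let $n=1$ and $x_0=1$.

First take $f=g=0$ and $\beta_k=2$, and cycle through $X_1=X_2=\{0\}$ and $X_3=\Re$. The iterates repeat $1,-1,1$, so their averages tend to $1/3\notin X$.

Next take $X=X_1=[-1,1]$ and $\beta_k=1$. Alternate the components $3x$ and $-2x$, so that $f(x)=x/2$. Let $\alpha_{2t}=1/(3\sqrt{t+1})$ and $\alpha_{2t+1}=2\alpha_{2t}$. Then $x_{2t}=1$ for all $t$ and $x_k\to1$, although the solution is $-1$.

**Example 3** (the optimality rate can fail for unbounded iterates). Ou and Wang [OW26] give a logarithmic lower bound for averaged stochastic gradient descent, using objectives that depend on the horizon. Here we need a single instance.

Let $X=X_1=\Re^2$, $x_0=0$, $\beta_k=1$, and $\alpha_k=1/(2\sqrt{k+1})$, so that $\sum_{k=0}^{K-1}\alpha_k\le\sqrt K$. For $j\ge1$ put $\varphi_j(a,b)=b-a/j$. The cone

$$Q_j=\{\varphi_j>0,\ \varphi_i<0\text{ for all }i<j\}$$

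is open and nonempty, so it contains a closed ball of radius $4\cdot2^j$. Its center $q_j$ satisfies $\|q_j\|>1$, because $0\notin Q_j$.

Draw an index $J$ with $\mathbf P(J=j)=2^{-j}$. Given $J=j$, let the noise $\xi_k$ equal each of $\pm q_j/\alpha_k$ with probability $\alpha_k^2/(2\|q_j\|^2)$, and $0$ otherwise, until its first nonzero value occurs at a time $\tau$. Afterwards set $\xi_k=0$. Then $\mathbf E_k\xi_k=0$ and $\mathbf E_k\|\xi_k\|^2\le1$. Also $\tau<\infty$ almost surely, because $\sum_k\alpha_k^2=\infty$.

Choose integers $K_j$ so large that $\mathbf P(\tau\le K_j/\|q_j\|\mid J=j)\ge\frac12$ and the numbers $\varepsilon_j=2^j/\sqrt{K_j}$ are decreasing and at most $1$. Define

$$f=\max\Big\{0,\ \sup_j\varepsilon_j\varphi_j\Big\},\qquad f_{v_k}(x)=f(x)+\xi_k'x .$$

Let $g(x,v_k)$ be $\xi_k$ plus the least-norm subgradient of $f$ at $x$. The function $f$ is $2$-Lipschitz and $f^*=f(0)=0$. All hypotheses of Theorem 3(b) other than boundedness hold.

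With probability at least $2^{-j-2}$ we have $J=j$, $\tau\le K_j/\|q_j\|$, $x_0=\dots=x_\tau=0$, and $x_{\tau+1}=q_j$. On $Q_j$ the function $f$ is $2\varepsilon_j$-Lipschitz. On this event, induction therefore shows that $x_{\tau+1},\dots,x_{K_j}$ stay within $2\varepsilon_j\sqrt{K_j}=2\cdot2^j$ of $q_j$. The average of $x_1,\dots,x_{K_j}$ is then within $3\cdot2^j$ of $q_j$, where $\varphi_j\ge2^j$. Consequently,

$$\sqrt{K_j}\;\mathbf Ef\Big(\frac1{K_j}\sum_{k=1}^{K_j}x_k\Big)\ge\sqrt{K_j}\;2^{-j-2}\,\varepsilon_j\,2^j=2^{j-2}\to\infty .$$

## 8. Conclusions.

Once the optimality and feasibility inequalities are summed in expectation, their coupling reduces to a scalar Gronwall inequality, and their cycle lengths affect only the constants. This proves the theorem of Wang and Bertsekas from Doob's theorem and two elementary estimates. Under linear regularity, the analysis applies to any further constraint sampling rule that selects a farthest set within a bounded time with probability bounded away from zero.
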